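\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vr}{\bm{r}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vC}{\bm{C}}
\newcommand{\vd}{\bm{d}}
\newcommand{\vb}{\bm{\beta}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\title{The Network Slicing Clock Auction:\\ An Elementary Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Promponas and Tassiulas introduced a clock auction in which Service
Providers with sigmoid utilities buy resources from $K$ Network Providers,
bidding according to a regularized concave relaxation of their profit.
Their main theorem says that the auction converges from any initial prices
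to an $\epsilon$-competitive equilibrium. We give a short, self-contained
proof with the same error bound. It rests on one operation: moving a little
of one resource between two users. This transfer yields the clearing
prices, and it reduces the error bound to the pigeonhole principle. No
duality theorem, conjugate function or Shapley--Folkman type bound is used.
Convergence to a unique clearing price vector holds for all positive
capacities and regularization weights. The equilibrium guarantee also needs
the unregularized profit problem to be well posed at the limit. We show that
this implicit hypothesis cannot be dropped, and that it holds for small
weights unless all utilities are constant.
\end{abstract}

\begin{IEEEkeywords}
Network Slicing, Clock Auction, Competitive Equilibrium, Sigmoid Utilities
\end{IEEEkeywords}

\section{Introduction}

Network slicing lets many services share one physical network. Service
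Providers (SPs) lease capacity from Network Providers (NPs) and divide it
among their users. A user with inelastic traffic gains little until its
share passes a threshold. The profit of an SP is therefore not concave, and
there may be no prices at which profit-maximizing demand equals supply.

Promponas and Tassiulas \cite{PT} address this by letting each SP bid
according to a concave relaxation, while an auctioneer moves the prices in
the direction of excess demand. Their main result \cite[Th.~2]{PT} is that
this process converges to an approximate competitive equilibrium. Two
companion results give it its content: an error bound that does not grow
with the number of users \cite[Th.~1]{PT}, and uniqueness of the clearing
prices \cite[Th.~3]{PT}. This paper proves all three from first principles,
under the same numbers.

\subsection{Related Work}

\textbf{Nonconcave Utilities:}
The error bound in \cite{PT} is quoted from Udell and Boyd \cite{UB}, whose
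proof combines strong duality, extreme points of convexified epigraphs and
a dimension count. Such bounds go back to the Shapley--Folkman lemma
\cite{Starr,AE}; see \cite{Zhou} for a short linear-algebraic proof of the
lemma and \cite{BT,DA} for later developments. We take from \cite{UB} the
idea of selecting an extreme optimal solution. For one resource, our count
is the familiar fact that a continuous knapsack solution needs at most one
fractional item \cite{Dantzig}. Sigmoid knapsack problems are studied in
\cite{AG,SB}.

\textbf{Clearing Prices:}
Uniqueness is derived in \cite{PT} from optimality conditions for an
optimal value function, followed by a revealed preference lemma. The usual
route to existence is Lagrangian duality. We instead use the device of
Eisenberg and Gale \cite{EG}: maximize a concave function over all divisions
of the supply, and price each good at its largest marginal value.

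\textbf{Price Dynamics:}
Following \cite{AC,BFS}, the proof in \cite{PT} takes the dual objective as
a Lyapunov function and differentiates it through conjugacy. We use the
distance to the clearing prices, as in the classical work of Arrow, Block
and Hurwicz \cite{AH,ABH}, together with the standard monotonicity of demand.

\subsection{Contributions}

The theorems are due to \cite{PT}; our contribution is the proof. The key
observation is that the $K$ resources can be handled one at a time, by a
transfer between two users.

\begin{itemize}
\item Inside one SP, a transfer shows that each resource need serve at most
one user whose utility is overestimated by the relaxation. So there are at
most $K$ such users. This replaces the theorem of \cite{UB}, and needs not
even a linear dependence among $K+1$ vectors.
\item Across the market, a transfer shows that at an optimal division of the
supply all holders of a resource have the same marginal value for it. That
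value is its only possible clearing price.
\end{itemize}

Convergence then follows from the same inequality that makes the demand well
defined. None of the five lemmas of \cite{PT} is used, and no optimal value
function is differentiated. Beyond calculus and compactness, we use only
that a globally Lipschitz differential equation on $\mathbb{R}^K$ has a
unique solution for all time from each initial point. The proof includes
the existence of clearing prices and the convergence of the prices
themselves, which \cite{PT} does not argue separately.

Two points in the statements of \cite{PT} have to be made explicit. The error
bound holds for a suitably chosen maximizer of the relaxation, not for every
one (Remark~\ref{rem:choice}); this is all that the equilibrium definition
requires. Also, that definition presupposes finite optimal profits, which
can fail at the limit (Remark~\ref{rem:sign}). We prove that they are finite
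in the regime of \cite{PT}, where the regularization is small, provided some
utility is nonconstant.

\section{Market Model \& Incentives}

This section recalls the model of \cite{PT} and bounds what an SP loses by
using the relaxation. All norms are Euclidean, and $\succeq$, $\succ$ are
componentwise.

\subsection{Market Model}

NP $k\in\{1,\dots,K\}$ has capacity $C_k>0$ and unit price
$c_k\in\mathbb{R}$. There are finitely many SPs $m$, with disjoint, finite,
nonempty user sets $\U_m$. User $i$ has connectivity $\vb_i\in(0,1]^K$. From
a bundle $\vr_i=(r_{ki})_k\succeq\bm{0}$ it obtains the effective amount
$z_i=\vb_i^T\vr_i$ and the utility
\[
u_i(z_i)=\frac{1}{1+e^{-\tau_i(z_i-q_i)}},\qquad \tau_i,q_i\ge0 .
\]

\subsection{Intra-Slice Resource Allocation}

SP $m$ chooses a purchase $\vx_m=(x_{mk})_k$ and an allocation
$\vr_m=(\vr_i)_{i\in\U_m}\succeq\bm{0}$ subject to
$\sum_{i\in\U_m}\vr_i\preceq\vx_m$. Problem $\bm{P}$ is to maximize the
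profit
\[
\Psi_m(\vr_m,\vx_m)=\sum_{i\in\U_m}u_i(z_i)-\vc^T\vx_m .
\]
Let $\psi_m^*$ be the supremum. Since $0<u_i<1$, it is finite exactly when
$\vc\succeq\bm{0}$, and it is attained when $\vc\succ\bm{0}$.

\subsubsection{Regularization and Concavification}

Fix weights $\lambda_m>0$. Problem $\bar{\bm{P}}$ subtracts
$\lambda_m\|\vx_m\|^2$ from the objective of $\bm{P}$. Problem
$\hat{\bm{P}}$ also replaces each $u_i$ by its least concave majorant
$\hat u_i$ on $[0,\infty)$. For some $w_i\ge0$,
\begin{equation}\label{eq:env}
\hat u_i(z)=
\begin{cases}
u_i(0)+u_i'(w_i)\,z, & 0\le z\le w_i,\\
u_i(z), & z\ge w_i .
\end{cases}
\end{equation}
We recall why. If $\tau_iq_i=0$, then $u_i$ is concave on $[0,\infty)$ and
we take $w_i=0$. Otherwise $u_i$ is convex up to $q_i$ and concave after it.
The chord slope $(u_i(z)-u_i(0))/z$ is positive, increases on $(0,q_i]$ and
vanishes at infinity. It is thus largest at some $w_i\ge q_i$, and setting
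its derivative to zero shows that it equals $u_i'(w_i)$ there. Hence
\eqref{eq:env} is a concave majorant, and no concave majorant can pass below
this chord.

In particular, $\hat u_i'(z)=u_i'(\max\{z,w_i\})$ is continuous,
nonincreasing and nonnegative. It is positive if $\tau_i>0$.

\subsubsection{Best Responses}

Giving unused resources to a user never lowers the objective of
$\hat{\bm{P}}$. So in $\hat{\bm{P}}$ we may set $\vx_m=\sum_{i\in\U_m}\vr_i$
without changing the optimal value or the optimal purchases. Define the
concave, continuously differentiable function
\[
W_m(\vr_m)=\sum_{i\in\U_m}\hat u_i(z_i)-\lambda_m\|\vx_m\|^2 .
\]
A \emph{best response} to $\vc$ is a maximizer of $W_m(\vr_m)-\vc^T\vx_m$
over $\vr_m\succeq\bm{0}$. This objective tends to $-\infty$ as
$\|\vr_m\|\to\infty$, so the best responses form a nonempty compact set for
every $\vc\in\mathbb{R}^K$.

The \emph{marginal value} of resource $k$ at user $i\in\U_m$ is
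\[
g_{ki}=\frac{\partial W_m}{\partial r_{ki}}
=\beta_{ki}\,\hat u_i'(z_i)-2\lambda_m x_{mk}.
\]
An allocation is a best response if and only if, for all $k$ and $i\in\U_m$,
\begin{equation}\label{eq:foc}
g_{ki}\le c_k,\quad\text{with equality when } r_{ki}>0 .
\end{equation}
Necessity follows by varying one coordinate. Sufficiency holds because a
concave function lies below its tangent plane.

\subsubsection{The Approximation Error}

Let $\rho_i=\sup_{z\ge0}(\hat u_i(z)-u_i(z))$. Let $\epsilon_m$ be the sum
of the $K$ largest $\rho_i$ with $i\in\U_m$, or of all of them if
$|\U_m|<K$. Note that $\epsilon_m\le K$.

\begin{theorem}\label{th:approx}
Fix prices at which $\bm{P}$ has a solution $(\vr_m^*,\vx_m^*)$, and let
$(\bar\vr_m,\bar\vx_m)$ solve $\bar{\bm{P}}$. Let $\hat\vr_m$ be a best
response of largest norm, with purchase $\hat\vx_m$. Then
\[
\psi_m^*-\epsilon_m-\delta_1\le\Psi_m(\hat\vr_m,\hat\vx_m)
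\le\psi_m^*+\delta_2 ,
\]
where $\delta_1=\lambda_m(\|\vx_m^*\|^2-\|\hat\vx_m\|^2)$ and
$\delta_2=\lambda_m(\|\hat\vx_m\|^2-\|\bar\vx_m\|^2)$.
\end{theorem}

\begin{IEEEproof}
Call user $i$ \emph{partial} if $0<z_i<w_i$ under $\hat\vr_m$. Suppose that
two partial users both hold a positive amount of some resource $k$. Let
$\vd\ne\bm{0}$ transfer a small amount of resource $k$ from one to the
other. Both allocations $\hat\vr_m\pm\vd$ are nonnegative, have purchase
$\hat\vx_m$, and keep the two users on the affine part of \eqref{eq:env}.
Their objective values therefore average to the optimum, so both are best
responses. One of them has larger norm than $\hat\vr_m$, a contradiction.

Every partial user holds some resource, and no two hold the same one. So
there are at most $K$ partial users. All other users have
$\hat u_i(z_i)=u_i(z_i)$, and hence
\begin{align*}
\Psi_m(\hat\vr_m,\hat\vx_m)-\lambda_m\|\hat\vx_m\|^2+\epsilon_m
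&\ge W_m(\hat\vr_m)-\vc^T\hat\vx_m\\
&\ge\psi_m^*-\lambda_m\|\vx_m^*\|^2 .
\end{align*}
The last step holds because $(\vr_m^*,\vx_m^*)$ is feasible for
$\hat{\bm{P}}$ and $\hat u_i\ge u_i$. This is the lower bound. For the upper
bound, $\Psi_m(\hat\vr_m,\hat\vx_m)-\lambda_m\|\hat\vx_m\|^2$ is at most the
value of $\bar{\bm{P}}$, which is at most
$\psi_m^*-\lambda_m\|\bar\vx_m\|^2$.
\end{IEEEproof}

\begin{remark}\label{rem:choice}
In \cite{PT} the maximizer of $\hat{\bm{P}}$ is treated as unique. The
purchase is unique (Lemma~\ref{lem:demand}), but the allocation must be
selected, as in \cite[Example~2]{UB}. Take $K=1$ and $2n$ identical users
with $\beta=1$ and $w>0$, at the price $c=u'(w)-2\lambda_m nw$. By
\eqref{eq:foc}, giving $w/2$ to everyone is a best response. Giving $w$ to
half of the users earns $2n(\hat u(w/2)-u(w/2))$ more, which exceeds
$\epsilon_m$ for large $n$. At positive prices, $\psi_m^*\ge0$ gives
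$\vc^T\vx_m^*\le|\U_m|$, so in general
\begin{equation}\label{eq:delta}
\delta_1\le\lambda_m\big(|\U_m|/\min\nolimits_k c_k\big)^2 .
\end{equation}
Thus the even split violates the lower bound once $\lambda_m$ is small.
\end{remark}

\section{Clock Auction for the Slicing Market}

We now state the goal of the auction, describe its dynamics and prove that
it converges.

\subsection{Auction Goal}

\begin{definition}[{\cite[Def.~3]{PT}}]\label{def:eq}
Prices $\vc$ and purchases $(\vx_m)_m$ form an $\epsilon$-competitive
equilibrium if $\sum_m\vx_m=\vC$ and each SP $m$ has a finite tolerance
$\epsilon\ge0$ and an allocation $\vr_m$, feasible for $\vx_m$, with
$|\Psi_m(\vr_m,\vx_m)-\psi_m^*|\le\epsilon$.
\end{definition}

The substance lies in the size of the tolerance. As in \cite{PT}, it will
come from Theorem~\ref{th:approx}.

\subsection{Auction Description}

Each SP reports the purchase of a best response to the announced prices
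\cite[Assumption~1]{PT}. The next lemma shows that this report is
unambiguous.

\begin{lemma}\label{lem:demand}
If $\vr,\vr'$ are best responses of SP $m$ to $\vc,\vc'$, with purchases
$\vx,\vx'$, then
\begin{equation}\label{eq:mono}
(\vc-\vc')^T(\vx-\vx')\le-\lambda_m\|\vx-\vx'\|^2 .
\end{equation}
Hence the purchase is a single-valued, $1/\lambda_m$-Lipschitz function
$\hat\vx_m(\vc)$ of the prices.
\end{lemma}

\begin{IEEEproof}
At its own prices, each response is at least as good as the midpoint of the
two. Adding these two comparisons gives
\[
\tfrac12(\vc-\vc')^T(\vx-\vx')
\le W_m(\vr)+W_m(\vr')-2W_m\big(\tfrac{\vr+\vr'}{2}\big).
\]
On the right, the concave utilities contribute at most $0$, and the
quadratic term contributes $-\tfrac12\lambda_m\|\vx-\vx'\|^2$. This proves
\eqref{eq:mono}. Cauchy--Schwarz then gives
$\lambda_m\|\vx-\vx'\|\le\|\vc-\vc'\|$.
\end{IEEEproof}

The excess demand is $\Z(\vc)=\sum_m\hat\vx_m(\vc)-\vC$, and $\vc$
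\emph{clears} the market if $\Z(\vc)=\bm{0}$. The clock auction is the
process
\begin{equation}\label{eq:ode}
\dot\vc(t)=\Z(\vc(t)),\qquad \vc(0)=\vc_{\rm init}.
\end{equation}
Since $\Z$ is Lipschitz, it has a unique solution for all $t\ge0$.

\subsection{Auction Convergence}

Recall that all capacities $C_k$ and weights $\lambda_m$ are positive.

\begin{theorem}\label{th:conv}
Let $\vc_{\rm init}\in\mathbb{R}^K$ be arbitrary.
\begin{enumerate}[(a)]
\item The prices converge to a clearing vector $\vc^\dagger$, and the demand
of each SP $m$ converges to $\hat\vx_m(\vc^\dagger)$.
\item The limit is an $\epsilon$-competitive equilibrium if and only if the
optimal profits at $\vc^\dagger$ are finite. Whenever $\bm{P}$ has a
solution at $\vc^\dagger$, the tolerance of SP $m$ can be taken to be
$\epsilon_m+\delta_1$.
\item Suppose that some SP $m$ has a user $i$ with
\begin{equation}\label{eq:small}
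2\lambda_mC_k<\beta_{ki}\,\hat u_i'(\vb_i^T\vC)\quad\text{for all }k,
\end{equation}
as is the case when $\tau_i>0$ and $\lambda_m$ is small enough. Then
$\vc^\dagger\succ\bm{0}$, so both conditions in (b) hold for every SP.
\end{enumerate}
\end{theorem}

We first identify the limit.

\begin{theorem}\label{th:unique}
Exactly one vector $\vc^\dagger\in\mathbb{R}^K$ clears the market.
\end{theorem}

\begin{IEEEproof}
Let $\vr^\dagger$ maximize $W(\vr)=\sum_mW_m(\vr_m)$ over the compact set
$\{\vr\succeq\bm{0}:\sum_i\vr_i=\vC\}$, where $i$ ranges over all users in
the market. Put
\begin{equation}\label{eq:price}
c_k^\dagger=\max_i\,g_{ki}(\vr^\dagger).
\end{equation}
Every user with $r^\dagger_{ki}>0$ attains this maximum. Otherwise,
transferring a little of its resource $k$ to a user who attains it would
increase $W$. By \eqref{eq:foc}, each $\vr_m^\dagger$ is a best response to
$\vc^\dagger$, so $\vc^\dagger$ clears the market.

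Let $\vc$ be any clearing vector, with best responses $\vr=(\vr_m)_m$. Then
$\sum_i\vr_i=\vC$, so
\[
W(\vr^\dagger)-\vc^T\vC\ge W(\vr)-\vc^T\vC .
\]
The right side is the sum of the SPs' optimal values in $\hat{\bm{P}}$ at
$\vc$. The left side is the sum of the values they obtain from
$\vr^\dagger$. Hence each $\vr_m^\dagger$ is also a best response to $\vc$.
For each $k$, some $r^\dagger_{ki}$ is positive because $C_k>0$, and
\eqref{eq:foc} gives $c_k=g_{ki}(\vr^\dagger)=c_k^\dagger$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
(a) The continuous function
\[
D(\vc)=\sum_m\lambda_m\|\hat\vx_m(\vc)-\hat\vx_m(\vc^\dagger)\|^2
\]
can vanish only at a clearing vector, hence only at $\vc^\dagger$. Summing
\eqref{eq:mono} over the SPs gives
\begin{equation}\label{eq:key}
(\vc-\vc^\dagger)^T\Z(\vc)\le-D(\vc),
\end{equation}
and so $\frac{d}{dt}\|\vc(t)-\vc^\dagger\|^2\le-2D(\vc(t))$. The distance to
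$\vc^\dagger$ therefore decreases to a limit $\ell$. If $\ell>0$, the
trajectory stays in the compact shell
$\ell\le\|\vc-\vc^\dagger\|\le\|\vc_{\rm init}-\vc^\dagger\|$, on which $D$
has a positive minimum. The squared distance would then become negative.
So $\ell=0$, and the demands converge by continuity.

(b) The limit clears the market, so Definition~\ref{def:eq} holds exactly
when every $\psi_m^*$ is finite. The stated tolerance follows from
Theorem~\ref{th:approx} at $\vc^\dagger$ and from $\Psi_m\le\psi_m^*$.

(c) At $\vr^\dagger$ we have $z_i\le\vb_i^T\vC$ and $x_{mk}\le C_k$. Since
$\hat u_i'$ is nonincreasing, \eqref{eq:price} gives
\begin{equation}\label{eq:lower}
c_k^\dagger\ge\beta_{ki}\,\hat u_i'(\vb_i^T\vC)-2\lambda_mC_k ,
\end{equation}
which is positive by \eqref{eq:small}.
\end{IEEEproof}

\begin{remark}\label{rem:sign}
The finiteness condition in (b) is not written in \cite[Th.~2]{PT}, but the
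statement is false without it. With one NP, one SP and one user with
$\beta=1$, concavity and \eqref{eq:price} give
$c^\dagger=\hat u'(C)-2\lambda C<1/C-2\lambda C$. If $2\lambda C^2\ge1$, the
limit price is negative and $\psi^*=+\infty$.
\end{remark}

\begin{remark}
Suppose some $\tau_i>0$, and let the weights tend to zero with the rest of
the market fixed. By \eqref{eq:lower}, the clearing prices stay bounded away
from zero. By \eqref{eq:delta}, the tolerance of SP $m$ is then at most
$\epsilon_m+O(\lambda_m)$.
\end{remark}

\begin{remark}
The experiments in \cite{PT} use the discrete update
$\vc_{n+1}=\vc_n+\kappa\Z(\vc_n)$, which the same proof covers. Put
$L=\sum_m1/\lambda_m$. Cauchy--Schwarz gives $\|\Z\|^2\le LD$, so by
\eqref{eq:key},
\[
\|\vc_{n+1}-\vc^\dagger\|^2\le\|\vc_n-\vc^\dagger\|^2
-\kappa(2-\kappa L)D(\vc_n).
\]
For $0<\kappa<2/L$, the shell argument yields $\vc_n\to\vc^\dagger$. Step
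size conditions of this kind are standard for dual gradient methods
\cite{LL,Mag}.
\end{remark}

\section{Concluding Remarks}

The analysis of the clock auction needs one midpoint inequality and two
transfers between users. The general tools become unnecessary because each
resource can be moved separately and each envelope is continuously
differentiable, with a single affine piece where it overestimates the
utility. The clearing prices can then be read off an optimal division of the
supply, and the loss of each SP from concavification can be charged to at
most one user per NP.

\end{document}
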